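# On the Capacity of Personalized Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that collects $k$ binary group attributes makes a promise to $2^k$ groups. The *benefit of personalization* (BoP), the smallest accuracy gain among these groups, is known to be hard to audit. We ask when any learning algorithm can make it positive in the first place. We answer this question for Gaussian classification with random attribute effects on $r$ features. The limit is Shannon's capacity $C=\frac r2\log_2(1+\mathrm{SNR})$, the number of bits that the training data carry about one group's effect. For $r=o(k)$, a simple learner benefits every group when $k$ is below $C$. When $k$ is above $C$, every learner that personalizes all groups harms one of them. For $1\ll r\ll k$, we determine the best attainable BoP and the best certifiable BoP, with exact leading constants. If $n_\star$ samples are needed to benefit every group, then $e\,n_\star$ are needed to certify it, and the classifier that maximizes expected accuracy needs $4n_\star$.

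## 1 Introduction

A patient who discloses personal information to a clinical model expects a better prediction for it. Monteiro Paes, Long, Ustun and Calmon [1] measure this expectation by the BoP, and show that it cannot be reliably audited when there are too many groups. Their analysis starts from a model that has already been trained. It leaves open whether a model with positive BoP could have been trained at all.

There is an obstacle even when the model is well specified and every attribute is informative. Among $2^k$ combinations of attributes, some have effects that nearly cancel. To help such a group, the learner must know in which direction to move away from the generic classifier, and a small estimation error can reverse that direction. More data reduce the error, while more attributes produce closer cancellations.

In this paper, we find where these two forces balance. We also show that benefiting every group, knowing that one has done so, and doing so with a standard classifier have three different thresholds (Table 1).

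| $n/n_\star$ | Best attainable BoP | Best certifiable BoP | Plug-in classifier |
|---|---|---|---|
| $0.5$ | not positive | none | harms a group |
| $2$ | $0.20$ | none | harms a group |
| $3$ | $0.37$ | $0.01$ | harms a group |
| $10$ | $0.76$ | $0.53$ | benefits all groups |

**Table 1:** Limiting behavior for $1\ll r\ll k$, from Theorems 1–4. Each BoP is a fraction of the BoP of an oracle that knows the data distribution.

Our contributions are as follows.

1. We prove a capacity theorem for personalization. Its converse holds for arbitrary learners and nonlinear classifiers, with failure probability tending to one.
2. We give the optimal BoP as an explicit function of the sample size. The optimal learner changes the plug-in classifier on only $2^{o(k)}$ groups, and reaches a positive BoP with a quarter of the data.
3. We give the largest BoP that can be certified by an audit valid for every value of the attribute effects. For $n_\star<n<e\,n_\star$, every group can benefit but no such audit can confirm it.

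**Related Work.** The requirement that each group gain from its data comes from Ustun et al. [2], and Suriyakumar et al. [3] document how often it fails. The closest works are [1] and its extension to regression and explanations by Cornelis et al. [4]. They prove worst-case lower bounds for auditing a fixed model. We optimize over both the model and the audit, and obtain matching bounds in a random-effects setting. To our knowledge, no sharp threshold for learning a positive BoP was known.

Multi-group learning controls the excess risk of many groups at once [5, 6, 7]. Such bounds do not determine the sign of a gain smaller than the bound, and those gains decide our problem. When $r=1$, our failure event is related to the sign errors of Gelman and Tuerlinckx [8].

Near-cancellation of random vectors is studied in number partitioning and vector balancing [9, 10]. Our oracle benchmark (Proposition 1) is a Euclidean analogue of the theorem of Turner, Meka and Rigollet [10], and we use the second moment method as they do. The additional difficulty is that the learner chooses each group's failure region after seeing all the data. Our auditing lower bound uses a planted alternative, as in negative-spike detection [11]. Our audit is analyzed by conditioning on the data orthogonal to one statistic, a device also used by Fithian and Lei [12]. The capacity formula and the geometry behind the achievability bound go back to Shannon [13].

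## 2 Learning a Positive Benefit of Personalization

### 2.1 Preliminaries

Each person has a group $g\in\{-1,1\}^k$, a uniformly random label $Y\in\{-1,1\}$, and features $X=(X_0,X')\in\mathbb R\times\mathbb R^r$. In group $g$,
$$X\mid Y=y\ \sim\ \mathcal N\big(y\,(\beta,A_g),\,I_{r+1}\big).\tag{1}$$
The known coefficient $\beta>0$ is shared by everyone. The unknown vector $A_g\in\mathbb R^r$ is the *effect* of group $g$. Thus $Y$ follows a logistic regression with group-dependent coefficients.

Effects are linear in a known encoding $\phi(g)\in\mathbb R^q$ of unit length: $A_g=A\phi(g)$ with $A\in\mathbb R^{r\times q}$. We write $W_g=W\phi(g)$ for any $r\times q$ matrix $W$. Our leading example is the *main effects* encoding $\phi(g)=g/\sqrt k$.

The generic classifier is $h_0(x)=\operatorname{sign}(x_0)$. Its accuracy is $\Phi(\beta)$ in every group, where $\Phi$ is the standard normal distribution function. With main effects and equally likely groups, $h_0$ is the Bayes-optimal generic classifier for every $A$, because $A_{-g}=-A_g$.

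### 2.2 Learners and Their Benefit

Let $\operatorname{gain}(f,\theta)$ be the accuracy of a classifier $f$ on a group with effect $\theta$, minus $\Phi(\beta)$.

**Definition 1** (BoP [1]). The BoP of a personalized classifier $h_p$ is $\gamma=\min_g\operatorname{gain}(h_p(\cdot,g),A_g)$.

A *learner* is any measurable, possibly randomized map from the training data to $h_p$. It may know every parameter except $A$. Two useful objects are
$$f_w(x)=\operatorname{sign}(\beta x_0+\langle w,x'\rangle),\qquad \Gamma(R)=\Phi\big(\sqrt{\beta^2+R^2}\big)-\Phi(\beta).$$
An oracle that knows $A$ assigns $f_{A_g}$ to group $g$, which then gains $\Gamma(|A_g|)$.

### 2.3 Assumptions

**Effects.** No learner can have $\gamma>0$ for every $A$, since an effect may be zero. We therefore study typical populations: the entries of $A$ are independent $\mathcal N(0,S/r)$, so that $\mathbb E|A_g|^2=S$. The symbol $\Pr$ includes the randomness of $A$, while $\Pr_A$ holds $A$ fixed.

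**Encoding.** The overlap $\rho(g,g')=\langle\phi(g),\phi(g')\rangle$ satisfies
$$|\rho(g,g')|\le\max\{|\langle g,g'\rangle|/k,\ k^{-1/2}\}.\tag{2}$$
This covers main effects, main effects with all pairwise products ($k\ge3$), and a separate parameter for each of the $2^k$ groups.

**Data.** We observe $n$ independent samples from (1), in fixed groups $g_1,\dots,g_n$ with $\sum_i\phi(g_i)\phi(g_i)^\top=(n/q)I$. Equal group sizes, as in [1], ensure this for all three encodings. For main effects, Hadamard designs ensure it with far fewer samples than groups.

The maximum likelihood estimate is then
$$\hat A=\frac qn\sum_i y_ix_i'\phi(g_i)^\top=A+\sigma E,\qquad \sigma^2=q/n,$$
where $E$ has independent standard normal entries. The signal-to-noise ratio is $s=nS/(rq)$.

## 3 The Capacity of Personalization

In this section, we determine how many attributes a learner can use while benefiting every group. We then determine how large the benefit can be.

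### 3.1 A Limit on the Number of Attributes

**Definition 2** (Capacity). The capacity is $C=\frac r2\log_2(1+s)$. It equals the mutual information, in bits, between the training data and any one effect $A_g$.

**Theorem 1** (Capacity Theorem).

(i) *For all values of the parameters, some learner has $\Pr(\gamma>0)\ge1-2^{k-C}$.*

(ii) *Let $k\to\infty$, with the other parameters varying so that*
$$k-C\to\infty,\qquad \min\{r,C\}=o(k),\qquad \min\{r,C\}=O(k-C).$$
*Then every learner has $\Pr(\gamma>0)\to0$. More precisely, with probability tending to one, some group is strictly harmed or receives a classifier equal to $h_0$ almost everywhere.*

**Proof Sketch.** A short step toward $\hat A_g$ helps group $g$ unless $\langle\hat A_g,A_g\rangle\le0$. This has probability at most $2^{-C}$, which gives (i). For (ii), no classifier helps under both $\theta$ and $-\theta$. We tilt the distribution of one group so that these two effects are equally likely given the data. A second moment argument shows that above capacity, many groups look like draws from the tilted distribution, and that they cannot all be helped. Full proofs of all results are in Appendix B.

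**Corollary 1** (Limit on Group Attributes). *Let $p_\star$ be the supremum of $\Pr(\gamma>0)$ over learners, and let $k\to\infty$. Then $p_\star\to1$ if $C-k\to\infty$. In each of the following cases, $p_\star\to0$:*

- *$r$ is fixed and $k-C\to\infty$;*
- *$r=o(k)$ and $C\le(1-\varepsilon)k$ for a fixed $\varepsilon>0$;*
- *$r$ is arbitrary and $C=o(k)$.*

**Phase Transition.** A model can ask each person for about as many bits as its training data hold about that person's effect. For scale, take main effects, $S=1$, and the world-sized sample $n=8\times10^9$ considered in [1]. The largest $k$ with $k\le C$ is $14$ for $r=1$, $27$ for $r=2$, and $61$ for $r=5$. The converse is asymptotic, so these numbers only locate the transition. The guarantee in (i) is finite: with $r=5$ and $k=54$, all $2^{54}$ groups benefit with probability above $99.6\%$.

### 3.2 The Optimal Benefit

For the remaining results, we fix $\beta$ and $S$ and work in the regime
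$$r\to\infty,\qquad \frac rk\to0,\qquad \frac n{n_\star}\to\nu\in(0,\infty),\qquad\text{where } n_\star=\frac{rq}{S}\,4^{k/r}.\tag{3}$$
Here $C-k=\frac r2(\log_2\nu+o(1))$, so Theorem 1 places the threshold at $\nu=1$. We measure the BoP in units of
$$\bar\gamma=\Gamma\big(2^{-k/r}\sqrt{S/e}\big).$$

**Proposition 1** (Oracle Benchmark). *Under (3), the oracle's BoP divided by $\bar\gamma$ tends to $1$ in probability.*

Our learner has a parameter $b\in(0,\nu/e)$. Put $K=21+\sqrt\nu$. The *rescaled learner* assigns $f_{w_g}$ to group $g$, where
$$w_g=\begin{cases}\hat A_g,&|\hat A_g|>K\sigma\sqrt r,\\[2pt] \sigma\sqrt{rb}\ \hat A_g/|\hat A_g|,&\text{otherwise.}\end{cases}\tag{4}$$
When an estimate is comparable to the noise, the learner keeps its direction and discards its length.

**Theorem 2** (Optimal BoP). *Assume (3) with $\nu>1$. Let $u\in(0,1)$ solve $ue^u=e/\nu$, and set*
$$\eta(\nu)=(1-u)^2e^u.$$

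(i) *If $0\le t<\eta(\nu)$, the rescaled learner with a suitable $b$ has $\Pr(\gamma>t\bar\gamma)\to1$. With probability tending to one, it rescales only $e^{O(r)}$ groups.*

(ii) *If $t>\eta(\nu)$, every learner has $\Pr(\gamma>t\bar\gamma)\to0$.*

**Proof Sketch.** We repeat the argument for Theorem 1, now reflecting the effect through a shrunken copy of its estimate. The choice of $u$ balances how many groups have a short estimate against how likely each estimate is to be too optimistic.

### 3.3 Implications for Standard Classifiers

A *plug-in learner* uses $w_g=c_k\hat A_g$ for a deterministic sequence $c_k\to1$. This includes maximum likelihood. It also includes the classifier that maximizes each group's posterior expected accuracy (Appendix B.6).

**Theorem 3** (Plug-in Threshold). *Assume (3). A plug-in learner has $\Pr(\gamma>0)\to1$ if $\nu>4$, and $\Pr(\gamma<0)\to1$ if $\nu<4$.*

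For $1<\nu<4$, the classifier that is best for each group in expectation is therefore almost certain to harm some group. Rescaling a vanishing fraction of the groups makes all of them benefit.

## 4 Certifying the Benefit of Personalization

In this section, we ask how much of the attainable benefit can be demonstrated to an auditor who does not trust the prior on $A$.

### 4.1 Certification Setup

**Definition 3** (Valid Audit). An audit is a possibly randomized decision $\Psi\in\{0,1\}$ based on the data and $h_p$. Together with a learner, it is *valid at level $\alpha$ for the gain $\epsilon\ge0$* if
$$\Pr\nolimits_A(\Psi=1\text{ and }\gamma\le\epsilon)\le\alpha\qquad\text{for every }A.$$

The learner and the audit share the $n$ samples in any way they like, for example through a held-out set. We seek a valid pair that accepts on typical populations.

### 4.2 Exact Limits of Certification

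**Theorem 4** (Optimal Certifiable BoP). *Assume (3), fix $\alpha>0$ and $t\ge0$, and let $\epsilon=t\bar\gamma$.*

(i) *If $\nu>e$ and $t<(1-e/\nu)^2$, there is an audit of a rescaled learner that is valid for all large $k$ and has $\Pr(\Psi=1)\to1$.*

(ii) *If $\nu<e$, or if $\nu\ge e$ and $t>(1-e/\nu)^2$, every valid pair has $\limsup\Pr(\Psi=1)\le2\alpha$.*

**Proof Sketch.** For (ii), we give one random group an unusually small effect and show that the law of the data barely changes. When $\nu<e$, this effect can be exactly zero. For (i), the audit checks that no estimate is too short, along with two regularity conditions. Resampling one estimate turns a falsely certified dataset into a much more likely dataset that nearly identifies the responsible group. False certification must therefore be rare.

**Epistemic Limits.** For $n_\star<n<e\,n_\star$, the rescaled learner benefits every group with probability tending to one. Yet the data are indistinguishable from those of a population containing a group that no classifier can help. Below $n_\star$, the obstacle is learning itself, and a better audit would not remove it.

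## 5 Concluding Remarks

Some limits on personalization concern what can be learned, and others concern what can be verified. In the model studied here, both can be computed, and they differ by a factor of $e$ in sample size.

Our results have several limitations. They assume Gaussian features, Gaussian effects and a balanced design. When $r$ is comparable to $k$ or larger, Corollary 1 determines the required capacity only up to a constant factor. Our audit enumerates pairs of groups, so it is not efficient in $k$. The results concern strict benefit, since harm alone can always be avoided by using $h_0$. Finally, $\bar\gamma\to0$ under (3): even an oracle offers little to the least-served group.

# Supplementary Material

## A Preliminaries and Notation

Logarithms are natural unless marked. We write $\operatorname{avg}$ for a uniform average over groups or pairs of groups. "With high probability" (w.h.p.) means with probability tending to one.

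**Gaussian facts.** Let $\xi,\xi'$ be standard Gaussian vectors in $\mathbb R^r$, with law $\mu$. We use the following standard facts.

- $\mathbb Ee^{-a|\xi|^2/2}=(1+a)^{-r/2}$ for $a>-1$, and $\Phi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$.
- Shifting $\xi$ by $m$ changes the probability of any event by at most $|m|$.
- If $f$ is 1-Lipschitz and $t\ge0$, then $\Pr(f(\xi)\ge\mathbb Ef(\xi)+t)\le e^{-t^2/2}$.
- (Gebelein's inequality.) If $\xi,\xi'$ are jointly Gaussian with cross-covariance $\rho I$, then $|\operatorname{Cov}(f(\xi),f'(\xi'))|\le|\rho|\sqrt{\operatorname{Var}f(\xi)\operatorname{Var}f'(\xi')}$.

**Overlaps.** Let $\rho$ be the overlap of two independent uniform groups. By (2) and standard bounds for sums of random signs,
$$\Pr(|\rho|\ge t)\le2e^{-kt^2/2}\quad(t>k^{-1/2}),\qquad \mathbb E\rho^2\le\frac2k,\qquad\mathbb E\rho^4\le\frac4{k^2},\tag{5}$$
$$\mathbb Ee^{t\rho^2}\le e^{t/k}(1-2t/k)^{-1/2}\quad(0\le t<k/2).\tag{6}$$
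Let $1\le U=o(k)$ and $\delta=(U/k)^2$. For large $k$, if $|\rho(g,g')|>1-2\delta$, then $g'$ is within Hamming distance $\delta k$ of $g$ or $-g$. Hence
$$\#\{g':|\rho(g,g')|>1-2\delta\}\le2(e/\delta)^{\delta k}=2e^{o(U)},\qquad \delta^{-U}=e^{o(k)}.\tag{7}$$

**Posterior.** The likelihood is proportional to $\exp\{\sigma^{-2}(\langle A,\hat A\rangle-\|A\|_F^2/2)\}$, so $\hat A$ is sufficient. Put $\omega=\sigma\sqrt{s/(1+s)}$. Gaussian conjugacy gives
$$A=\omega(M+Z),\qquad \omega M=\tfrac{s}{1+s}\hat A.\tag{8}$$
Here $M$ has independent $\mathcal N(0,s)$ entries and $Z$ has independent $\mathcal N(0,1)$ entries. The matrix $Z$ is independent of the $\sigma$-field $\mathcal F$ generated by the data and the learner's randomness. In particular,
$$T_g:=\langle\hat A_g,A_g\rangle/|\hat A_g|=\omega(|M_g|+\zeta_g),\tag{9}$$
where $\zeta_g$ is standard normal and independent of $M_g$.

**Scale.** Under (3), we have $s\sim\nu4^{k/r}\to\infty$, $\omega\sim\sigma$, and $\sigma^2r=S/s\to0$. Since $\Gamma(R)/R^2$ has a positive limit at zero, for fixed $b\ge0$,
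$$\Gamma(\sigma\sqrt{rb})=(eb/\nu+o(1))\,\bar\gamma.\tag{10}$$

## B Proofs

### B.1 The Gain of One Group

**Lemma 1.** *Let $f$ be any classifier and let $m,z,w,\theta\in\mathbb R^r$.*

(a) *$\operatorname{gain}(f,m+z)+\operatorname{gain}(f,m-z)\le2\Gamma(|m|)$. For $m=0$, the inequality is strict unless $f=h_0$ almost everywhere.*

(b) *If $\langle w,\theta\rangle>|w|^2$, then $\operatorname{gain}(f_w,\theta)>\Gamma(|w|)$.*

(c) *If $\langle w,\theta\rangle\ge\frac34|w|^2$, then $\operatorname{gain}(f_w,\theta)\ge\Gamma(|w|/\sqrt2)$.*

(d) *$\operatorname{gain}(f_w,\theta)$ has the sign of $\langle w,\theta\rangle-\psi(w)$, where $\psi(w)=\beta\sqrt{\beta^2+|w|^2}-\beta^2$. Moreover $\psi(w)\le|w|^2/2$, and $\psi(w)\sim|w|^2/2$ as $w\to0$.*

*Proof.* Choose the effect $m\pm z$ by a fair coin. Then $X'$ is an observation with effect $m$, plus $\pm z$ with a sign independent of that observation and of $Y$. Adding independent noise cannot raise the Bayes accuracy, which proves the inequality in (a). For $m=0$, the features have a positive density and $h_0$ is the almost everywhere unique Bayes classifier. This gives strictness.

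The accuracy of $f_w$ is
$$\Phi\left(\frac{\beta^2+\langle w,\theta\rangle}{\sqrt{\beta^2+|w|^2}}\right).$$
This gives (b) and (d). For (c), use $(\beta^2+\frac34|w|^2)^2\ge(\beta^2+|w|^2)(\beta^2+\frac12|w|^2)$. ∎

### B.2 A Second Moment Lemma for Data-Dependent Sets

All of our converses follow from the next lemma. Its parameters may depend on $k$.

**Lemma 2.** *Let $M$ and $Z$ be $r\times q$ matrices with independent $\mathcal N(0,s)$ and $\mathcal N(0,1)$ entries, respectively. Suppose $M$ is $\mathcal F$-measurable and $Z$ is independent of $\mathcal F$. For $\lambda>0$ and $0\le u\le\sqrt\lambda$, put*
$$v=\frac s{1+\lambda s},\quad V=\lambda rv,\quad D=\frac r2\big[\log(1+\lambda s)-(\lambda-u^2)v\big],\quad\Delta=k\log2-D,$$
$$\ell_g=(1+\lambda s)^{r/2}e^{-\lambda|M_g|^2/2},\qquad \xi_g=Z_g+uM_g.$$
*Suppose $k\to\infty$, $V=o(k)$, $\Delta\to\infty$ and $V=O(\Delta)$. Then:*

(a) *$\mathbb E|\operatorname{avg}_g\ell_g-1|\to0$.*

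(b) *For any $\mathcal F$-measurable random sets $H_g\subseteq\mathbb R^r$ with $\mu(H_g)\ge1/2$, w.h.p. some $g$ has $\xi_g\in H_g$. If $r\to\infty$, we may also require $|M_g|^2\le(1+\varepsilon)rv$, for any fixed $\varepsilon>0$.*

*Proof.* **Step 1: tilting and truncation.** Define
$$L_g=\ell_g\exp\big(-u\langle M_g,Z_g\rangle-u^2|M_g|^2/2\big).$$
Then $\mathbb E[L_g\mid\mathcal F]=\ell_g$ and $\mathbb EL_g=1$. Under the law with density $L_g$, we have $M_g\sim\mathcal N(0,vI)$, and $\xi_g$ is standard Gaussian and independent of $\mathcal F$. Under this law,
$$\log L_g=\tfrac r2\log(1+\lambda s)-\tfrac12(\lambda-u^2)|M_g|^2-u\langle M_g,\xi_g\rangle$$
has mean $D$. Its variance is $\frac r2(\lambda-u^2)^2v^2+u^2rv\le2V$, because $\lambda v\le1$.

Let $\bar L_g=L_g\mathbf 1\{\log L_g\le D+\Delta/2\}$. For the last assertion of (b), also multiply by $\mathbf 1\{|M_g|^2\le(1+\varepsilon)rv\}$. Since $V/\Delta^2\to0$, Chebyshev's inequality gives
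$$\mathbb E(L_g-\bar L_g)\to0.\tag{11}$$

**Step 2: pairs.** Fix $g,g'$ with overlap $|\rho|<1$. Integrating out $Z$ gives
$$\mathbb E[L_gL_{g'}\mid\mathcal F]=\ell_g\ell_{g'}e^{u^2\rho\langle M_g,M_{g'}\rangle}.\tag{12}$$
Put $c=u^2/\lambda\in[0,1]$. Integrating out $M$, one row at a time, gives
$$\begin{aligned}\mathbb EL_gL_{g'}&=\frac{(1+\lambda s)^r}{\big[1+2\lambda s(1-c\rho^2)+\lambda^2s^2(1-\rho^2)(1-c^2\rho^2)\big]^{r/2}}\\&\le\Big(\frac{1+\lambda s}{1+\lambda s(1-\rho^2)}\Big)^r=(1-\lambda v\rho^2)^{-r}\le(1-\rho^2)^{-V}.\end{aligned}\tag{13}$$
The last step uses $(1-x)^a\le1-ax$ for $a\in[0,1]$.

Apply (7) with $U=V+1$. Every pair satisfies $\mathbb E\bar L_g\bar L_{g'}\le e^{D+\Delta/2}=2^ke^{-\Delta/2}$. So pairs with $|\rho|>1-2\delta$ contribute at most $2e^{o(U)-\Delta/2}$ to $\operatorname{avg}\mathbb E\bar L_g\bar L_{g'}$. By (5) and (13), pairs with $1/2<|\rho|\le1-2\delta$ contribute at most $2e^{-k/8}\delta^{-V}$. Therefore
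$$\operatorname{avg}_{g,g'}\mathbf 1\{|\rho|>1/2\}\,\mathbb E\bar L_g\bar L_{g'}\to0.\tag{14}$$
For the remaining pairs, (13) is at most $e^{2V\rho^2}$, whose average is $1+o(1)$ by (6). With (11), this shows that $\operatorname{avg}\bar L_g\to1$ in $L^2$, and hence $\operatorname{avg}L_g\to1$ in $L^1$. Conditioning on $\mathcal F$ proves (a).

**Step 3: conditional mean.** Let $F_g=\bar L_g\mathbf 1\{\xi_g\in H_g\}$ and $N=\operatorname{avg}F_g$. It suffices to show that $N>0$ w.h.p. By (a) and (11),
$$\mathbb E[N\mid\mathcal F]\ge\tfrac12\operatorname{avg}\ell_g-\mathbb E[\operatorname{avg}(L_g-\bar L_g)\mid\mathcal F]\ge\tfrac14\quad\text{w.h.p.}\tag{15}$$

**Step 4: conditional variance.** Absorb the truncations into the sets, writing $F_g=L_g\mathbf 1\{\xi_g\in\bar H_g\}$ with $\bar H_g$ determined by $\mathcal F$. Put $p_g=\mu(\bar H_g)$, so that $\mathbb E[F_g\mid\mathcal F]=\ell_gp_g$.

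Fix a pair with $|\rho|\le1/2$. Condition on $\mathcal F$ and tilt by $L_gL_{g'}$. Then $\xi_g,\xi_{g'}$ are jointly Gaussian, with identity covariances, cross-covariance $\rho I$, and means $-u\rho M_{g'}$ and $-u\rho M_g$. By Gebelein's inequality and the shift bound, both lie in their sets with probability at most
$$p_gp_{g'}+|\rho|\,(1+u|M_g|+u|M_{g'}|).$$
Using (12) and $1-e^{-x}\le|x|$, we obtain
$$\operatorname{Cov}(F_g,F_{g'}\mid\mathcal F)\le\mathbb E[L_gL_{g'}\mid\mathcal F]\,|\rho|\,\big(1+u|M_g|+u|M_{g'}|+u^2|\langle M_g,M_{g'}\rangle|\big).\tag{16}$$
The right side no longer involves the sets.

Under the law proportional to $L_gL_{g'}$, the $r$ coordinate pairs of $(M_g,M_{g'})$ are independent centered Gaussians. Their covariance has eigenvectors $(1,\pm1)$ and eigenvalues
$$\Big[\frac1{s(1\pm\rho)}+\lambda\mp u^2\rho\Big]^{-1}=v\,(1+O(|\rho|)),$$
with an absolute implied constant. Under this law, $u|M_g|$ has mean $O(\sqrt V)$. Also $u^2|\langle M_g,M_{g'}\rangle|$ has mean $O(\lambda rv|\rho|+\lambda v\sqrt r)=O(V|\rho|+\sqrt V)$.

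Combining (13), (14) and (16),
$$\mathbb E\operatorname{Var}(N\mid\mathcal F)\le o(1)+O(1)\operatorname{avg}_{g,g'}e^{2V\rho^2}\big[(1+\sqrt V)|\rho|+V\rho^2\big].$$
By Cauchy–Schwarz, (5) and (6), the last average is $O(\sqrt{(1+V)/k})=o(1)$. Conditional Chebyshev and (15) now give $\Pr(N=0)\to0$. ∎

Suppose $r\to\infty$, $r=o(k)$, $s\sim\nu4^{k/r}$, $\lambda\to\lambda_0\in(0,\infty)$, and $u$ is fixed. Then $V\le r$ and $v\to1/\lambda_0$, and the hypotheses of Lemma 2 hold whenever
$$\lim 2\Delta/r=1-u^2/\lambda_0-\log(\lambda_0\nu)>0.\tag{17}$$

### B.3 Proof of Theorem 1 and Corollary 1

**Achievability.** By (9),
$$\Pr(T_g\le0)=\mathbb E\Phi(-|M_g|)\le\tfrac12(1+s)^{-r/2}=2^{-C-1}.$$
By a union bound and continuity of probability, some deterministic $R>0$ has $\Pr(\min_gT_g\le R)\le2^{k-C}$. Use $w_g=R\hat A_g/|\hat A_g|$. Outside this event, Lemma 1(b) gives $\gamma>\Gamma(R)>0$.

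**Converse.** Apply Lemma 2 to (8) with $\lambda=u=1$. Then $\Delta=(k-C)\log2$ and $V=rs/(1+s)\le2\min\{r,C\}$, so its hypotheses hold. Also $A_g=\omega\xi_g$.

If $h_p(\cdot,g)=h_0$ almost everywhere, let $H_g=\mathbb R^r$. Otherwise let $H_g=\{\xi:\operatorname{gain}(h_p(\cdot,g),\omega\xi)<0\}$. Lemma 1(a) gives $H_g\cup(-H_g)=\mathbb R^r$, so $\mu(H_g)\ge1/2$. Lemma 2(b) proves (ii).

Each of the three cases in Corollary 1 satisfies the hypotheses of (ii), and its first assertion follows from (i). ∎

### B.4 Proof of Proposition 1

We assume (3) from here on.

**Lemma 3.** *If $W$ has independent $\mathcal N(0,s')$ entries with $s'\sim\nu4^{k/r}$, then $\min_g|W_g|^2/r\to\nu/e$ in probability.*

*Proof.* For $0<a<\nu/e$, Markov's inequality gives
$$\Pr(\min_g|W_g|^2\le ar)\le2^ke^{r/2}(1+s'/a)^{-r/2}=(ea/\nu+o(1))^{r/2}\to0.$$
For $a>\nu/e$, condition (17) holds with $u=0$ and $\lambda=1/a$. Lemma 2(b) with $H_g=\mathbb R^r$ gives $\min_g|W_g|^2\le(1+\varepsilon)ar$ w.h.p. ∎

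Proposition 1 follows by taking $W=A/\sigma$ and applying (10). ∎

### B.5 Proof of Theorem 2

Write $B=\hat A/\sigma$ and $\theta_g=A_g/\sigma$, so that $B_g=\theta_g+E_g$. Call a group *long* if $|B_g|>K\sqrt r$, and *short* otherwise. Define
$$Q(B)=\sum_ge^{-|B_g|^2/400}.$$
The next lemma handles long groups uniformly in $A$, as Theorem 4 will require.

**Lemma 4.** *Let $\nu>1$. Then $\Pr(Q(B)\le e^{3r})\to1$. Moreover, for the rescaled learner,*
$$\sup_A\Pr\nolimits_A\big(Q(B)\le e^{3r}\text{ and some long group gains at most }\Gamma(\sigma\sqrt{rb})\big)\to0.$$

*Proof.* For large $k$, $\mathbb EQ(B)=2^k(1+(1+s)/200)^{-r/2}\le200^{r/2}$. Since $200<e^6$, Markov's inequality gives the first claim.

If a long group has $|E_g|\le|B_g|/4$, then $\langle B_g,\theta_g\rangle\ge\frac34|B_g|^2$. By Lemma 1(c) and $K^2/2>b$, it gains more than $\Gamma(\sigma\sqrt{rb})$. It remains to consider long groups with $|E_g|>|B_g|/4$.

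Fix $A$ and let $\Lambda=\sum_ge^{-|\theta_g|^2/200}$. Since $|B_g|^2\le2|\theta_g|^2+2|E_g|^2$,
$$Q(B)\ge e^{-r/100}\sum_ge^{-|\theta_g|^2/200}\,\mathbf 1\{|E_g|^2\le2r\}.$$
Each indicator vanishes with probability at most $2/r$. By Markov's inequality, $Q(B)\ge e^{-r/100}\Lambda/2$ with probability at least $1-4/r$. This settles the case $\Lambda>2e^{3.01r}$.

Suppose instead that $\Lambda\le2e^{3.01r}$. A long group with $|E_g|>|B_g|/4$ has $|E_g|>|\theta_g|/5$ and $|E_g|>K\sqrt r/4$. Hence $|E_g|^2>|\theta_g|^2/50+K^2r/32$. Since $\Pr(|E_g|^2>x)\le2^{r/2}e^{-x/4}$, such a group exists with probability at most
$$2^{r/2}\Lambda e^{-K^2r/128}\le2e^{(0.35+3.01-441/128)r}\to0.\qquad∎$$

**Achievability.** Let $b_\star=(1-u)^2/u$, so that $eb_\star/\nu=\eta(\nu)<1$. Choose $0<b<b'<b_\star$ with $eb/\nu>t$. For all $y,R\ge0$,
$$(y-R)_+^2\ge uy^2-\frac{u}{1-u}R^2.$$
This is immediate for $y\le R$, and follows by completing the square for $y>R$. Together with (9), it gives
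$$\Pr\big(T_g\le\omega\sqrt{rb'}\big)\le\mathbb Ee^{-(|M_g|-\sqrt{rb'})_+^2/2}\le\exp\Big(\frac{rub'}{2(1-u)}\Big)(1+us)^{-r/2}.$$
The sum over groups is at most
$$\exp\Big\{\frac r2\Big[\frac{ub'}{1-u}-\log(u\nu)+o(1)\Big]\Big\}.$$
This tends to zero, because $\log(u\nu)=1-u=ub_\star/(1-u)$.

Thus w.h.p. every $T_g$ exceeds $\sigma\sqrt{rb}$. Lemma 1(b) for short groups and Lemma 4 for long groups give $\gamma>\Gamma(\sigma\sqrt{rb})$ w.h.p. By (10), this bound eventually exceeds $t\bar\gamma$. When $Q(B)\le e^{3r}$, at most $e^{(3+K^2/400)r}$ groups are short.

**Converse.** Fix $u'\in(0,u)$ and apply Lemma 2 with both of its parameters equal to $u'$. Condition (17) holds because $u'e^{u'}<e/\nu$. Here $A_g=m_g+\omega\xi_g$, with $m_g=\omega(1-u')M_g$. Let
$$H_g=\{\xi:\operatorname{gain}(h_p(\cdot,g),m_g+\omega\xi)\le\Gamma(|m_g|)\}.$$
By Lemma 1(a), $\mu(H_g)\ge1/2$. So w.h.p. some group has $\xi_g\in H_g$ and $|M_g|^2\le(1+\varepsilon)r/u'$. By (10),
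$$\gamma/\bar\gamma\le(1+\varepsilon)\frac e\nu\,\frac{(1-u')^2}{u'}+o(1).$$
For small $\varepsilon$ and $u'$ close to $u$, the right side is eventually below $t$. ∎

### B.6 Proof of Theorem 3

By (8), a plug-in learner has $w_g=c\,\omega M_g$ with $c\to1$. Given the data, a new member of group $g$ with label $y$ has $X'\sim\mathcal N(y\omega M_g,(1+\omega^2)I)$. The classifier that maximizes posterior expected accuracy is therefore the case $c=1/(1+\omega^2)$.

Let $\nu>4$. By Lemma 1(d), group $g$ benefits if $\zeta_g>-(1-c/2)|M_g|$. Hence
$$\Pr(\gamma\le0)\le2^k\big(1+(1-c/2)^2s\big)^{-r/2}=(4/\nu+o(1))^{r/2}\to0.$$

Let $\nu<4$. Choose $u\in(1/2,1)$ with $u^2\nu<1$, and put $\lambda=u^2$, so that (17) holds. Apply Lemma 2(b) with $H_g=\{\xi:\langle M_g,\xi\rangle\le0\}$. W.h.p. some group has
$$\langle w_g,A_g\rangle\le\frac{1-u}{c}|w_g|^2,\qquad 0<|w_g|^2=O(\sigma^2r)=o(1).$$
Since $1-u<1/2$, Lemma 1(d) shows that this group is strictly harmed for large $k$. ∎

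### B.7 Proof of Theorem 4

**Converse.** If $\nu<e$, let $a=1$. Otherwise choose $a>\nu/e$ so close to $\nu/e$ that $\frac e\nu(a-1)^2/a<t$. This is possible because the left side equals $(1-e/\nu)^2$ at $a=\nu/e$.

Define a planted prior as follows. Draw a uniform group $g$ and draw $A_g\sim\mathcal N(0,(a-1)\sigma^2I)$. Independently, draw the component $A-A_g\phi(g)^\top$ as under the original prior. Write $\Pr'$ for the resulting law.

Under $\Pr$, the matrix $B$ has independent $\mathcal N(0,1+s)$ entries. Under $\Pr'$, the planted group has $B_g\sim\mathcal N(0,aI)$ and the orthogonal component is unchanged. The likelihood ratio of $B$ is therefore $\operatorname{avg}\ell_g$ from Lemma 2, applied to $B$ with $u=0$ and $\lambda=1/a-1/(1+s)$. Condition (17) holds because $a>\nu/e$. By Lemma 2(a) and sufficiency,
$$\Pr(\Psi=1)={\Pr}'(\Psi=1)+o(1).$$

Under $\Pr'$, condition on $g$, the data, and the randomness of the learner and audit. The law of $A_g$ is then symmetric about $m=(1-1/a)\hat A_g$. By Lemma 1(a), $\gamma\le\Gamma(|m|)$ with conditional probability at least $1/2$.

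If $a=1$, then $\Gamma(|m|)=0$. Otherwise $|m|^2/(\sigma^2r)\to(a-1)^2/a$ in probability, and (10) gives $\Gamma(|m|)\le t\bar\gamma$ w.h.p. Averaging the validity condition over the planted prior yields
$$\alpha\ge{\Pr}'(\Psi=1,\ \gamma\le t\bar\gamma)\ge\tfrac12{\Pr}'(\Psi=1)-o(1).$$
This proves (ii).

**The audit.** Choose $1<a_0<a_1<a_2<\nu/e$ such that $b=(a_0-1)^2/a_0$ satisfies $eb/\nu>t$. Use the rescaled learner with this $b$. Put
$$\rho_0=\frac{\sqrt{a_2}-\sqrt{a_1}}{2K},\qquad\delta=(r/k)^2.$$
The audit accepts when all three of the following conditions hold.

- **(C1)** $|B_g|^2\ge a_2r$ for every $g$.
- **(C2)** $Q(B)\le e^{3r}$.
- **(C3)** No pair with $|B_g|,|B_{g'}|\le3K\sqrt r$ has $\rho_0\le|\rho(g,g')|\le1-2\delta$.

**Acceptance.** Under $\Pr$, conditions (C1) and (C2) hold w.h.p. by Lemmas 3 and 4. If $|\rho|\le1-2\delta$, the joint density of $(B_g,B_{g'})$ is at most $(2\pi(1+s))^{-r}\delta^{-r/2}$. A ball of radius $3K\sqrt r$ has volume at most $(18\pi eK^2)^{r/2}$. By (5) and (7), the expected number of pairs violating (C3) is at most
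$$4^k\cdot2e^{-k\rho_0^2/2}\Big(\frac{9eK^2}{1+s}\Big)^r\delta^{-r/2}=e^{-k\rho_0^2/2+o(k)}\to0.$$
So $\Pr(\Psi=1)\to1$.

To prove validity, we first show that a misleading estimate is much less likely than a visibly short one, whatever the true effect.

**Lemma 5.** *There is $c>0$ such that, for all large $r$, all $\theta\in\mathbb R^r$ and $z\sim\mathcal N(\theta,I)$,*
$$\Pr\big(|z|^2\ge a_2r,\ \langle z,\theta\rangle\le\sqrt{rb}\,|z|\big)\le10e^{-cr}\Pr(|z|^2\le a_1r).$$

*Proof.* Rotate so that $\theta=(\tau\sqrt r,0,\dots,0)$ with $\tau\ge0$, and write $z=(z_1,z_\perp)$. Let $\tau_0=\sqrt{a_0-1}$ and fix $\tau_1\in(\tau_0,\sqrt{a_1-1})$.

Suppose $\tau\le\tau_1$. Then $\mathbb E|z|\le\sqrt{(1+\tau_1^2)r}$ and $1+\tau_1^2<a_1$. By Gaussian concentration, the left probability is at most $e^{-r(\sqrt{a_2}-\sqrt{a_1})^2/2}$. The right probability is at least $1/2$ for large $r$.

Suppose $\tau>\tau_1$. Since $b<\tau_0^2$, we can define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=\sqrt b/\tau$. The left event implies $z_1\le|z|\sin\vartheta$, and hence
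$$z_1\cos\vartheta-|z_\perp|\sin\vartheta\le0.$$
This function of $z$ is 1-Lipschitz. Its mean is at least $\sqrt r\,d(\tau)$, where $d(\tau)=\sqrt{\tau^2-b}-\sqrt b/\tau$. The choice of $b$ gives $d(\tau_0)=0$, and $d'\ge1$. So the left probability is at most $e^{-r(\tau-\tau_0)^2/2}$.

For large $r$, the right event contains $\{\tau_1\sqrt r\le z_1\le\tau_1\sqrt r+1,\ |z_\perp|^2\le r\}$. The median of $\chi^2_{r-1}$ is below $r$, so this event has probability at least
$$\tfrac12(2\pi)^{-1/2}e^{-1/2}e^{-r(\tau-\tau_1)^2/2}\ge\tfrac1{10}e^{-r(\tau-\tau_1)^2/2}.$$
The lemma follows from $(\tau-\tau_0)^2-(\tau-\tau_1)^2\ge(\tau_1-\tau_0)^2$. ∎

**Validity.** Fix any $A$. Let $\mathcal B_g$ be the event that the audit accepts, $g$ is short, and $\langle B_g,\theta_g\rangle\le\sqrt{rb}\,|B_g|$. By Lemma 1(b), Lemma 4 and (10), it suffices to show that $\sum_g\Pr_A(\mathcal B_g)\to0$ uniformly in $A$.

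The matrix $B^{(g)}=B-B_g\phi(g)^\top$ is independent of $B_g$. Let $\mathcal E_g$ be the event that $B^{(g)}+z\phi(g)^\top$ satisfies (C1) and (C3) for some $z$ with $|z|\le K\sqrt r$. This event depends only on $B^{(g)}$, and it contains $\mathcal B_g$. By independence and Lemma 5,
$$\Pr\nolimits_A(\mathcal B_g)\le10e^{-cr}\Pr\nolimits_A(\mathcal E_g)\Pr\nolimits_A(|B_g|^2\le a_1r)=10e^{-cr}\Pr\nolimits_A(g\in J),\tag{18}$$
where $J=\{g:\mathcal E_g\text{ occurs and }|B_g|^2\le a_1r\}$.

We claim that $J$ is always small. Let $g,g'\in J$, let $z$ witness $\mathcal E_g$, and put $B'=B^{(g)}+z\phi(g)^\top$. Then
$$B'_g=z,\qquad B'_{g'}=B_{g'}+\rho(g,g')(z-B_g),\qquad|z-B_g|\le2K\sqrt r.$$
Since $B'$ satisfies (C1) and $|B_{g'}|\le\sqrt{a_1r}$, we must have $|\rho(g,g')|\ge\rho_0$. Both $|B'_g|$ and $|B'_{g'}|$ are at most $3K\sqrt r$, so (C3) forces $|\rho(g,g')|>1-2\delta$. By (7) with $U=r$, we conclude that $|J|\le2e^{o(r)}$.

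Summing (18) over groups gives $\sum_g\Pr_A(\mathcal B_g)\le20e^{-cr+o(r)}\to0$, uniformly in $A$. This proves (i). ∎
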